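\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbf A}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D}
\newcommand{\sR}{\sigma_{\mathbb R}(\mathbf A)}
\newcommand{\sC}{\sigma_{\infty,\min}(\mathbf A^{\top})}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\Imag}{Im}

\title{Sharp Resolution Limits for Sparsity-based\\ Multi-snapshot Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of $n$ point sources on the line from $T$ snapshots of noisy Fourier data on $[-\Omega,\Omega]$, by selecting the smallest support that fits the data. We prove that a separation of $\frac4\Omega\arctan\big((300n^4\varepsilon)^{1/n}\big)$ suffices, all the way up to the Rayleigh length and with no restriction on where the sources lie. Here $\varepsilon$ is the noise level divided by an incoherence of the amplitude matrix that is measured on real vectors only. For every amplitude matrix with positive incoherence, this separation is optimal at small noise up to a factor $1+O(\log n/n)$. For well-conditioned matrices it is optimal in the whole range. It follows that a conjecture of Liu, Yu, Sabet, Pelkmans and Ammari holds at small noise for real amplitudes and fails for complex ones. When $T<n/2$ the incoherence vanishes. We show that the resolution exponent $1/n$ is then replaced by $1/(n+\lfloor (n-2)/T\rfloor)$ for almost every amplitude matrix, and that this exponent cannot be improved. The proofs rest on a global linearization of the fitting problem, which also gives the worst-case error of each individual configuration.
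\end{abstract}

\section{Introduction}

In array processing and in imaging with varying illumination, the same point sources are observed several times with different unknown amplitudes. One wants to know how close the sources can be before noise makes their locations unrecoverable. For $n$ sources, cut-off frequency $\Omega$, noise level $\sigma$ and a single snapshot, the worst-case answer is of order $\sigma^{1/(2n-1)}/\Omega$ \cite{BGY,LZ,LA}.

Liu, Yu, Sabet, Pelkmans and Ammari \cite{LYSPA} showed that several snapshots do much better. Let $\A\in\C^{n\times T}$ be the matrix of amplitudes, and let $\sC$ be the minimum of $\|\A^\top x\|_\infty$ over $x\in\C^n$ with $\|x\|_\infty=1$. Their main theorem confines the true and the recovered sources to a known interval of length $c_0n\pi/(2\Omega)$, where $c_0\ge1$. It states that if the minimum separation satisfies
\begin{equation}\label{eq:old}
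d_{\min}\ge\frac{2.4c_0e\pi}{\Omega}\Big(\frac{\sigma}{\sC}\Big)^{1/n},
\end{equation}
then every sparsest fit has $n$ points $\widehat y_j$, with $|\widehat y_j-y_j|<d_{\min}/2$ and
\begin{equation}\label{eq:olderr}
|\widehat y_j-y_j|<\frac{\sqrt\pi n^2c_0^ne^n}{\Omega}\Big(\frac{\pi}{\Omega d_{\min}}\Big)^{n-1}\frac{\sigma}{\sC}.
\end{equation}
They conjectured that the order of \eqref{eq:old} is optimal for each given $\A$. Their theorem gives no information when $T<n$, because $\sC$ is then zero.

\subsection{Contribution and related work}

Let $\sR$ be defined like $\sC$, but with $x$ restricted to $\R^n$. Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
d_{\min}\ge\frac4\Omega\arctan\Big(\Big(\frac{C_n\sigma}{\sR}\Big)^{1/n}\Big),\qquad C_n:=\min\{2^{n+1}n,\ 300n^4\}.
\end{equation}
No interval is prescribed, so $c_0$ disappears. The constant $2.4e\pi\approx20.5$ becomes $4+o(1)$ for large $n$, and $\sR$ can be positive as soon as $T\ge n/2$. The theorem implies the result of \cite{LYSPA} for every $n$. Three further theorems complete it.
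\begin{itemize}
\item Theorem \ref{thm:instance} finds the worst-case error for given amplitudes and given locations, up to an explicit factor that tends to $1$ as the noise tends to zero.
\item Theorem \ref{thm:lower} shows that the constant $4$, the arctangent and the quantity $\sR$ in \eqref{eq:new} are sharp. This proves the conjecture at small noise for real amplitudes and disproves it for complex ones.
\item Theorem \ref{thm:few} treats $T<n/2$. For almost every $\A$, a separation of order $\sigma^{1/(n+\lfloor(n-2)/T\rfloor)}/\Omega$ suffices for all configurations simultaneously. This order is also necessary on an open set of matrices.
\end{itemize}

The closest results besides \cite{LYSPA} concern subspace methods. Li, Zhu, Gao and Liao \cite{LZGL} analyzed MUSIC and ESPRIT under random noise. Huang and Liu \cite[Theorem 3.1]{HL} recently proved that, under deterministic noise, ESPRIT amplifies errors by the power $n^*-1$ of $1/(\Omega d_{\min})$, where $n^*$ is the size of the largest cluster. Their result applies to an efficient algorithm and to finitely many samples. It requires $\A$ to have rank $n$, and for a single cluster its constants grow like $(Cn)^n$. Our results concern the $l_0$ problem in dimension one, with data on the whole band, and make no claim about computation.

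The benefit of real locations combined with complex amplitudes is familiar from forward--backward averaging \cite{PK}. He, Liu and Wang \cite{HLW} showed that a relative phase improves the exponent from $1/3$ to $1/2$ for two sources and one snapshot. This corresponds to the case $n=2$, $T=1$ of \eqref{eq:new}. The linearized problem in Theorem \ref{thm:instance} is a uniform-norm analogue of the Cram\'er--Rao bound, whose behavior for close sources was studied by Lee \cite{Lee}.

Sharp exponential rates for the conditioning of equally spaced exponentials go back to Slepian \cite{Sl}. The bounds for general clusters in \cite{LL,KN,BG} lose at least an exponential factor in $n$, so they cannot give the constant $4$. We use potential theory instead. The conformal map in Lemma \ref{lem:green} is the classical comb map \cite{EY}. Products of sines as test functions come from \cite{LL,KN}. The products $\prod_k(y_j-\widehat y_k)$ are already central in \cite{LZ,LA,LYSPA}. We normalize them as the Weierstrass corrections of polynomial root finding, and Lemma \ref{lem:roots} is a variant of the usual inclusion theorems \cite{BH}.

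\subsection{Organization of the paper}

Section \ref{sec:results} states and discusses the results. Section \ref{sec:approx} develops the approximation theory behind them. Theorems \ref{thm:main} and \ref{thm:instance} are deduced in Section \ref{sec:proofs}, and Theorem \ref{thm:few} in Section \ref{sec:few}. The appendices contain the proof of Theorem \ref{thm:lower} and an elementary estimate.

\section{Resolution and stability}\label{sec:results}

\subsection{Problem setting}

Let $n\ge2$. The sources form a set $\Y=\{y_1,\dots,y_n\}\subset\R$ with $d_{\min}=\min_{j\ne k}|y_j-y_k|>0$, and their amplitudes form a matrix $\A=(a_{j,t})\in\C^{n\times T}$. For functions on $[-\Omega,\Omega]$, norms and distances are uniform ones. Put
\[
e_y(\omega)=e^{iy\omega},\qquad \dot e_y(\omega)=i\omega e^{iy\omega},\qquad V_\Z=\operatorname{span}_\C\{e_z:z\in\Z\}.
\]
We observe
\[
\mathbf Y_t=\sum_{j=1}^na_{j,t}e_{y_j}+\mathbf W_t,\qquad \|\mathbf W_t\|_\infty<\sigma,\qquad 1\le t\le T.
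\]
A finite set $\Z\subset\R$ is \emph{feasible} if $\dist(\mathbf Y_t,V_\Z)<\sigma$ for all $t$. The $l_0$ problem is
\begin{equation}\label{eq:l0}
\text{minimize }\#\Z\quad\text{over all feasible }\Z\subset\R.
\end{equation}
We say that $\Y$ is \emph{resolved} if, for every such noise, every solution of \eqref{eq:l0} has exactly $n$ points, which can be labeled so that $|\widehat y_j-y_j|<d_{\min}/2$. The \emph{resolution limit} $\D(\A,\sigma)$ is the supremum of $d_{\min}$ over the configurations $(y_1,\dots,y_n)$ that are not resolved.

The set $\Y$ is itself feasible, and our upper bounds are proved for all feasible sets with at most $n$ points. They therefore remain valid if \eqref{eq:l0} is restricted to a region containing $\Y$, as it is in \cite{LYSPA}.

\subsection{Main results}

Define
\[
\sR=\min_{x\in\R^n,\ \|x\|_\infty=1}\|\A^\top x\|_\infty .
\]

\begin{thm}\label{thm:main}
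Let $C_n=\min\{2^{n+1}n,300n^4\}$ and suppose that $C_n\sigma\le\sR$. Then every $\Y\subset\R$ satisfying \eqref{eq:new} is resolved. Moreover, with $\delta=\min\{\Omega d_{\min},\pi\}$, every solution of \eqref{eq:l0} satisfies
\begin{equation}\label{eq:err}
|\widehat y_j-y_j|<\frac{2C_n}{\Omega}\cot^{n-1}\Big(\frac\delta4\Big)\frac{\sigma}{\sR},\qquad 1\le j\le n.
\end{equation}
\end{thm}

At the largest permitted noise level, the right side of \eqref{eq:new} equals the Rayleigh length $\pi/\Omega$.

The next theorem takes the whole geometry of $\Y$ into account and assumes nothing about the rank of $\A$. For $w\in\R^n$ let
\begin{equation}\label{eq:N}
N(w)=\max_t\dist\Big(\sum_ja_{j,t}w_j\dot e_{y_j},V_\Y\Big),\qquad \gamma=\min_{w\in\R^n,\ \|w\|_1=1}N(w).
\end{equation}
The functions $e_{y_j},\dot e_{y_j}$ are linearly independent, so $\gamma>0$ unless $\A$ has a zero row.

\begin{thm}\label{thm:instance}
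Suppose that $\eta:=\frac{2\sigma}{\gamma}\big(\Omega+\frac2{d_{\min}}\big)<1$. Then $\Y$ is resolved. The supremum $\mathcal E$ of $\sum_j|\widehat y_j-y_j|$ over all noises and all solutions of \eqref{eq:l0} satisfies
\[
\frac1{1+2\eta}\cdot\frac{2\sigma}\gamma\le\mathcal E\le\frac1{1-\eta}\cdot\frac{2\sigma}\gamma .
\]
\end{thm}

\subsection{Properties of $\sR$}\label{sec:prop}

Let $a_{\min}=\min_j\max_t|a_{j,t}|$ and $\|\A\|_1=\max_t\sum_j|a_{j,t}|$. The definitions give
\[
\sC\le\sR\le a_{\min}\le\|\A\|_1 .
\]
For real $\A$ the first inequality is an equality. To see this, rotate a complex minimizer so that one entry equals $1$, and take its real part.

For complex $\A$ the gap can be arbitrarily large. Let $0\le\varepsilon\le1$ and
\begin{equation}\label{eq:example}
\A^\top=\begin{pmatrix}1&i\\0&\varepsilon\end{pmatrix}\oplus I_{n-2}.
\end{equation}
Then $\sR=1$, whereas the vector $(-i,1,0,\dots,0)$ shows that $\sC\le\varepsilon$.

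In general, $\sR>0$ exactly when the real $n\times2T$ matrix $(\operatorname{Re}\A,\Imag\A)$ has rank $n$. This holds for almost every $\A$ if $T\ge n/2$, and never if $T<n/2$.

\subsection{Comparison with the earlier estimate}

Assume the hypotheses of \cite{LYSPA}. The length of the interval forces $\Omega d_{\min}\le c_0\pi$, so \eqref{eq:old} gives $\sigma\le(2.4e)^{-n}\sC$. Since $C_n\le4^n$ and $16<2.4e\pi$, both hypotheses of Theorem \ref{thm:main} follow. Furthermore,
\[
\cot\frac\delta4\le\frac4\delta\le\frac{4c_0}{\Omega d_{\min}},\qquad 2C_n\Big(\frac4\pi\Big)^{n-1}\le\pi n\Big(\frac8\pi\Big)^n\le\sqrt\pi n^2e^n .
\]
Hence \eqref{eq:err} implies \eqref{eq:olderr}.

\subsection{Lower bounds for the resolution}

The lower bound in \cite{LYSPA} is $0.044\,\Omega^{-1}(\sigma/\|\A\|_1)^{1/n}$. It is obtained by displacing the whole cluster. Smaller displacements give bounds that match Theorem \ref{thm:main}.

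\begin{thm}\label{thm:lower}
Let $\A\in\C^{n\times T}$.
\begin{enumerate}
\item[(a)] If $\sigma\le a_{\min}$, then
\[
\D(\A,\sigma)\ge\frac4\Omega\arctan\Big(\Big(\frac{\sigma}{3n\,a_{\min}}\Big)^{1/n}\Big).
\]
\item[(b)] If $\sR>0$ and $\frac{\sigma}{\sR}\le\big(\frac{\sR}{n\|\A\|_1}\big)^n$, then
\[
\D(\A,\sigma)\ge\frac4\Omega\arctan\Big(\Big(\frac{\sigma}{28n\,\sR}\Big)^{1/n}\Big).
\]
\end{enumerate}
\end{thm}

By concavity of the arctangent, every $\A$ with $\sR>0$ therefore satisfies
\begin{equation}\label{eq:sharp}
(28n)^{-1/n}\le\frac{\D(\A,\sigma)}{\frac4\Omega\arctan\big((\sigma/\sR)^{1/n}\big)}\le C_n^{1/n}
\end{equation}
for small $\sigma$. Both bounds are $1+O(\log n/n)$. By part (a), \eqref{eq:sharp} holds in the whole range $\sigma\le\sR/C_n$ if $28n$ is replaced by $3n\,a_{\min}/\sR$. So the arctangent law is asymptotically exact up to the Rayleigh length whenever $a_{\min}/\sR=e^{o(n)}$.

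For real $\A$ of rank $n$ and small $\sigma$, part (b) gives $\D(\A,\sigma)\ge0.4\,\Omega^{-1}(\sigma/\sC)^{1/n}$, which is the bound conjectured in \cite{LYSPA}. For complex $\A$ no such bound holds with a constant depending only on $n$, even for invertible $\A$ and arbitrarily small $\sigma$. This follows from Theorem \ref{thm:main} applied to \eqref{eq:example} with $\varepsilon\to0$.

\subsection{The case of few snapshots}

\begin{thm}\label{thm:few}
Let $1\le T<n/2$ and $m=\lfloor(n-2)/T\rfloor$.
\begin{enumerate}
\item[(a)] For almost every $\A\in\C^{n\times T}$ there is a constant $C=C(\A)$ with the following property. If $C\sigma\le1$, then every $\Y\subset\R$ with $d_{\min}\ge(C\sigma)^{1/(n+m)}/\Omega$ is resolved, and
\[
|\widehat y_j-y_j|<\frac{C\sigma}{\Omega\,\min\{\Omega d_{\min},1\}^{n+m-1}},\qquad 1\le j\le n.
\]
\item[(b)] For every $\A$ in a nonempty open subset of $\C^{n\times T}$ there is $c>0$ such that $\D(\A,\sigma)\ge c\,\sigma^{1/(n+m)}/\Omega$ for all small $\sigma$.
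\end{enumerate}
\end{thm}

The exceptional set in (a) does not depend on $\Y$, so the locations may be chosen adversarially after the amplitudes. For $n=20$, the worst-case single-snapshot resolution is of order $\sigma^{1/39}$. Two generic snapshots give $\sigma^{1/29}$, four give $\sigma^{1/24}$, and ten give $\sigma^{1/20}$.

\section{Non-linear approximation by exponential sums}\label{sec:approx}

\subsection{Notation and preliminaries}

After replacing $y$ by $\Omega y$, we assume \emph{for the rest of the paper that $\Omega=1$}. We write $d=d_{\min}$ and $P_\Z(x)=\prod_{z\in\Z}(x-z)$. The misfit of a set $\Z$ is
\[
\M(\Z)=\max_t\dist\Big(\sum_ja_{j,t}e_{y_j},V_\Z\Big).
\]
A set $\Z$ is feasible for some noise if and only if $\M(\Z)<2\sigma$. Necessity is the triangle inequality. For sufficiency, take $\mathbf Y_t$ halfway between the noiseless snapshot and its best approximation from $V_\Z$.

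By Lagrange interpolation, every real monic polynomial $P$ of degree $n$ has a unique representation
\[
P(x)=P_w(x):=P_\Y(x)\Big(1+\sum_{j=1}^n\frac{w_j}{x-y_j}\Big),\qquad w_j=\frac{P(y_j)}{P_\Y'(y_j)}\in\R .
\]

\begin{lem}\label{lem:roots}
If $w\in\R^n$ and $\|w\|_1<d/2$, then $P_w$ has $n$ distinct real roots $z_j$, with $|z_j-y_j|\le\|w\|_1$. If $w\neq0$, then $E=\sum_j|z_j-y_j|$ satisfies
\[
\Big|\frac1E-\frac1{\|w\|_1}\Big|\le\frac2d .
\]
\end{lem}

\begin{proof}
Let $\|w\|_1<r\le d/2$. At $x=y_j\pm r$ we have $|\sum_kw_k/(x-y_k)|<1$, so $P_w$ has the sign of $P_\Y$. Thus each of the disjoint intervals $(y_j-r,y_j+r)$ contains a root. Letting $r$ decrease to $\|w\|_1$ proves the first claim. The equation $P_w(z_j)=0$ reads
\[
w_j=(y_j-z_j)\Big(1+\sum_{k\ne j}\frac{w_k}{z_j-y_k}\Big),
\]
and the last sum has modulus at most $2\|w\|_1/d$. Summing over $j$ gives $|\,\|w\|_1-E\,|\le2\|w\|_1E/d$.
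\end{proof}

\subsection{Linearization of the misfit}

The next theorem compares the non-linear misfit with the seminorm \eqref{eq:N}. It does not assume that $\Z$ is close to $\Y$, and it has no additive remainder.

\begin{thm}\label{thm:lin}
Let $\Z=\{z_1,\dots,z_n\}$ consist of distinct real points, and write $P_\Z=P_w$. Then
\[
\frac{N(w)}{1+\|w\|_1}\le\M(\Z)\le N(w)\prod_{j=1}^n\big(1+|z_j-y_j|\big).
\]
\end{thm}

\begin{proof}
For real $y$, the operator $(J_yf)(\omega)=i\int_0^\omega e^{iy(\omega-s)}f(s)\,ds$ has norm at most $1$ on $C[-1,1]$, and
\[
J_ye_x=\frac{e_x-e_y}{x-y}\quad(x\ne y),\qquad J_ye_y=\dot e_y .
\]

\textbf{Step 1.} Let $S=I+\sum_jw_jJ_{y_j}$. Modulo $V_\Y$ we have
\[
Se_x\equiv\frac{P_\Z(x)}{P_\Y(x)}e_x\quad(x\notin\Y),\qquad Se_{y_j}\equiv w_j\dot e_{y_j}.
\]
Since $w_j=0$ when $y_j\in\Z$, it follows that $SV_\Z\subset V_\Y$. Also, $S$ maps $\sum_ja_{j,t}e_{y_j}$ to $\sum_ja_{j,t}w_j\dot e_{y_j}$ modulo $V_\Y$. Hence $N(w)\le\|S\|\M(\Z)$, which gives the left inequality.

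\textbf{Step 2.} Both sides of the right inequality are continuous in the distinct points $z_j$, so we may assume that $\Z\cap\Y=\emptyset$. Let $S_k=I+(z_k-y_k)J_{z_k}$. For $x\ne z_k$, the function $S_ke_x-\frac{x-y_k}{x-z_k}e_x$ is a multiple of $e_{z_k}$. In particular, $S_k$ maps the span of $e_{z_1},\dots,e_{z_{k-1}}$ into that of $e_{z_1},\dots,e_{z_k}$. By induction, $\widetilde S=S_n\cdots S_1$ satisfies
\[
\widetilde Se_x-\frac{P_\Y(x)}{P_\Z(x)}e_x\in V_\Z\qquad(x\notin\Z).
\]
Evaluating and differentiating at $x=y_j$ gives $\widetilde Se_{y_j}\in V_\Z$ and $\widetilde S(w_j\dot e_{y_j})-e_{y_j}\in V_\Z$. Hence $\M(\Z)\le\|\widetilde S\|N(w)$.
\end{proof}

We deduce a sufficient and a necessary condition for resolution.

\begin{lem}\label{lem:suff}
Let $0<\delta\le d$ and suppose that $\rho:=(2+\delta)\sigma/\gamma\le\delta/2$. Then every feasible set with at most $n$ points has exactly $n$ points, and they can be labeled so that $|\widehat y_j-y_j|<\rho$. In particular, $\Y$ is resolved.
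\end{lem}

\begin{proof}
If the set has fewer than $n$ points, add points at distance more than $d$ from $\Y$. We obtain a feasible set $\Z$ with $n$ points. Write $P_\Z=P_w$. By Theorem \ref{thm:lin},
\begin{equation}\label{eq:wbound}
\frac{\|w\|_1}{1+\|w\|_1}<\frac{2\sigma}{\gamma}=\frac{\rho}{1+\delta/2}\le\frac{\rho}{1+\rho}.
\end{equation}
Thus $\|w\|_1<\rho\le d/2$. Lemma \ref{lem:roots} gives the labeling and shows that no point was added.
\end{proof}

\begin{lem}\label{lem:nec}
If some $v\in\R^n\setminus\{0\}$ satisfies
\[
\frac{nd}2\Big(1+\frac d2\Big)^n\frac{N(v)}{\|v\|_\infty}<2\sigma,
\]
then $\Y$ is not resolved.
\end{lem}

\begin{proof}
Let $B=\{y_j\pm d/2:1\le j\le n\}$, and increase $s$ from $0$. Until $P_{sv}$ first vanishes at a point of $B$, it has the signs of $P_\Y$ on $B$. So it has one root $z_j$ in each interval $(y_j-d/2,y_j+d/2)$, and
\[
|sv_j|=\frac{\prod_k|y_j-z_k|}{\prod_{k\ne j}|y_j-y_k|}\le\frac d2\prod_{k\ne j}\Big(1+\frac{d}{2|y_j-y_k|}\Big)\le\frac{nd}2 .
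\]
For the last step, apply $\prod_{k=1}^l(1+\frac1{2k})\le\sqrt{2l+1}$, which follows by induction, to the sources on either side of $y_j$.

Hence there is a first $s$ at which $P_{sv}$ vanishes somewhere on $B$. By continuity, at this $s$ we have $\|sv\|_\infty\le nd/2$ and $|z_j-y_j|\le d/2$ for all $j$, with some $z_k\in B$. Move every other root slightly towards its $y_j$. This gives a set $\Z$ of $n$ distinct points, and $\M(\Z)<2\sigma$ by Theorem \ref{thm:lin} and the continuity of $N$. So $\Z$ is feasible for some noise. For that noise, either \eqref{eq:l0} has a solution with fewer than $n$ points, or $\Z$ is a solution with a point at distance $d/2$ from $\Y$.
\end{proof}

\subsection{An inequality for Green functions}

Let $U\subset\R$ be a finite union of bounded open intervals with disjoint closures, and let $0\in U$. Then $K=\{1/x:x\in\R\setminus U\}\cup\{0\}$ is a finite union of nondegenerate compact intervals, with $0$ in its interior. Let $\nu$ be the equilibrium measure of $K$, and let $\varrho$ be the reciprocal of its logarithmic capacity. We use the following standard facts \cite[Chapters 3 and 4]{Ra}. The probability measure $\nu$ has no atoms, and the Green function
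\[
g(\xi)=\log\varrho+\int\log|\xi-s|\,d\nu(s)
\]
is continuous on $\C$, zero on $K$, and positive and harmonic off $K$. Put
\[
G(z)=g(1/z),\qquad \I(h)=\int_\R(G(x)-h)_+\,dx\quad(h\ge0).
\]
The function $g$ is concave on each bounded gap of $K$ and monotone on the two unbounded ones. Hence $\{x\in\R:G(x)>h\}$ is contained in $U$ and meets each component of $U$ in an interval.

\begin{lem}\label{lem:green}
For all $h\ge0$,
\begin{equation}\label{eq:green}
\I(h)\le\frac4\pi\arctan(e^{-h})\,\I(0).
\end{equation}
Moreover, $\varrho\le\frac2\pi\I(0)\le|U|$.
\end{lem}

\begin{proof}
Fix $h>0$. On the strip $0<b<\pi$, the function
\[
\chi(s,b)=\arg\tanh\frac{s+ib}2=\arccot\frac{\sinh s}{\sin b}\in(0,\pi)
\]
is harmonic and satisfies $\chi(s,b)+\chi(-s,b)=\pi$. For $a>0$ define
\[
H(a+ib)=\frac1\pi\int_{h-a}^{h+a}\chi(s,b)\,ds .
\]
Differentiating twice shows that $H$ is harmonic. It is positive, and the symmetry of $\chi$ gives $H(a+ib)\ge(a-h)_+$. For $a<h$,
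\[
H(a+ib)\le\frac{2a}\pi\arccot\sinh(h-a)=\frac{4a}\pi\arctan e^{a-h}.
\]

The analytic function $\Theta(\xi)=\log\varrho+\int\log(\xi-s)\,d\nu(s)$ has real part $g$ and maps the upper half-plane into $\{a>0,\ 0<b<\pi\}$. So $H\circ\Theta$ is a positive harmonic majorant of $(g-h)_+$ there. It therefore dominates the Poisson integral of the boundary values of $(g-h)_+$. The function $g$ has logarithmic growth and equals its own Poisson integral. For small $r>0$ we obtain
\[
\frac r\pi\int_\R\frac{(g(\xi)-h)_+}{\xi^2+r^2}\,d\xi\le H(\Theta(ir))\le\frac4\pi\arctan\big(e^{g(ir)-h}\big)\cdot\frac r\pi\int_\R\frac{g(\xi)}{\xi^2+r^2}\,d\xi .
\]
Divide by $r$ and let $r\to0$. Since $g(0)=0$, the substitution $x=1/\xi$ gives \eqref{eq:green}.

The function $G$ is bounded outside each neighborhood of $0$, and $G(x)=\log(\varrho/|x|)+O(x)$ near $0$. So $\I(h)\sim2\varrho e^{-h}$ as $h\to\infty$, and \eqref{eq:green} gives $\varrho\le\frac2\pi\I(0)$. Finally,
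\[
h|U|\ge\I(0)-\I(h)\ge\Big(1-\frac4\pi\arctan e^{-h}\Big)\I(0).
\]
Dividing by $h$ and letting $h\to0$ gives $|U|\ge\frac2\pi\I(0)$.
\end{proof}

\subsection{The distance from $\dot e_{y_j}$ to $V_\Y$}

We will use test functions of the form $F(y)=\sum_lf_le^{iy\omega_l}$ with $|\omega_l|\le1$. Such a function defines a functional $\Lambda f=\sum_lf_lf(\omega_l)$ on $C[-1,1]$, with
\begin{equation}\label{eq:test}
\Lambda e_y=F(y),\qquad\Lambda\dot e_y=F'(y),\qquad\|\Lambda\|\le\sum_l|f_l| .
\end{equation}

\begin{thm}\label{thm:kappa}
Let $0<\delta\le\min\{d,\pi\}$ and $\tau=\tan(\delta/4)$. For every $j$,
\[
\kappa_j:=\dist(\dot e_{y_j},V_\Y)\ge\max\Big\{\Big(\frac\delta{2\pi}\Big)^{n-1},\ \frac{\tau^n}{29n^3\delta}\Big\}.
\]
\end{thm}

\begin{proof}
\textbf{Step 1: the first bound.} Label the sources in increasing order and apply \eqref{eq:test} to
\[
F(y)=\sin\frac{y-y_j}n\prod_{k\ne j}\sin\big(h_k(y-y_k)\big),\qquad h_k=\frac{|k-j|\,\delta}{n|y_k-y_j|}\le\frac1n .
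\]
The functional vanishes on $V_\Y$ and has norm at most $1$. By concavity of the sine on $[0,\pi]$,
\[
\kappa_j\ge\frac1n\prod_{k\ne j}\sin\frac{|k-j|\delta}n\ge\frac1n\Big(\frac\delta\pi\Big)^{n-1}\prod_{k=1}^{n-1}\sin\frac{k\pi}n=\Big(\frac\delta{2\pi}\Big)^{n-1}.
\]

\textbf{Step 2: a rational function.} Translate so that $y_j=0$, and choose $f=\dot e_0+\sum_{y\in\Y}b_ye_y$ with $\|f\|_\infty=\kappa_j$. Averaging $f(\omega)$ with $\overline{f(-\omega)}$, we may take the $b_y$ real. Define
\[
R(z)=\frac1{z^2}+\frac iz+\sum_{y\in\Y}\frac{b_ye^{iy}}{z-y}=\frac{Q(z)}{zP_\Y(z)},\qquad\deg Q\le n,\quad Q(0)\ne0 .
\]
For real $x\ne y$ we have $\Imag\frac{e^{i(y-x)}}{x-y}=-\frac12\int_{-1}^1e_y(\omega)e^{-ix\omega}d\omega$. This identity and its $y$-derivative at $y=0$ give
\begin{equation}\label{eq:im}
\big|\Imag\big(e^{-ix}R(x)\big)\big|=\frac12\Big|\int_{-1}^1f(\omega)e^{-ix\omega}d\omega\Big|\le\kappa_j\qquad(x\in\R\setminus\Y).
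\end{equation}

Let $\alpha=1/(2n+2)$. Take $L>\kappa_j/\sin\alpha$ such that $L^2$ is not one of the finitely many critical values of $|R|^2$ on $\R$. Let $U=\{x\in\R:|R(x)|>L\}$, poles included. The equation $|R(x)|=L$ has at most $2n+2$ real solutions. So $U$ is a union of at most $n+1$ bounded open intervals with disjoint closures, and $0\in U$. We use the objects $K,\nu,\varrho,G,\I$ associated with this $U$.

Let $\zeta$ run over the zeros of $Q$, with multiplicity. Since $z^2R(z)\to1$ as $z\to0$,
\[
R(1/s)=s^{\,n+1-\deg Q}\,\frac{\prod_\zeta(s-1/\zeta)}{\prod_{y\in\Y\setminus\{0\}}(s-1/y)} .
\]
This has modulus at most $L$ on $K$. We integrate the logarithm of the modulus against $\nu$ and use $g(0)=0$. The result is
\begin{equation}\label{eq:jensen}
\log\frac1L\le2\log\varrho+\sum_{y\in\Y\setminus\{0\}}G(y)-\sum_\zeta G(\zeta).
\end{equation}

\textbf{Step 3: the zeros.} Let $Q_1$ be $Q$ divided by its monic real linear factors, and put
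\[
\psi(x)=\sum_{\zeta\notin\R}\frac{|\Imag\zeta|}{|x-\zeta|^2}.
\]
A continuous branch of $\arg Q_1$ on $\R$ satisfies $|(\arg Q_1)'|\le\psi$. By \eqref{eq:im} and continuity, $|\sin(\arg Q_1(x)-x)|\le\sin\alpha$ on $U$. So $\arg Q_1(x)-x$ oscillates by at most $2\alpha$ on any interval $I\subset U$, and therefore $\int_I\psi\ge|I|-2\alpha$. Each set $\{G>h\}\cap\R$ consists of at most $n+1$ such intervals. Hence
\begin{equation}\label{eq:level}
\int_{\{G>h\}\cap\R}\psi\ge|\{G>h\}\cap\R|-1\qquad(h\ge0).
\end{equation}
Since $\int_\R\psi\le\pi n$, the case $h=0$ gives $|U|\le\pi n+1\le4n$. By Lemma \ref{lem:green}, we then have $\varrho\le4n$ and $\I(0)\le2\pi n$, and $\I(h_1)\le1$ for $h_1=\log(8n)$.

The function $G$ is positive and harmonic in both half-planes, so it dominates its Poisson integral there. We drop the nonnegative terms coming from real zeros, and integrate \eqref{eq:level} over $0<h<h_1$. This yields
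\begin{equation}\label{eq:zeros}
\sum_\zeta G(\zeta)\ge\frac1\pi\int_\R G\psi\ge\frac{\I(0)-\I(h_1)-h_1}\pi\ge\frac{\I(0)-\log(8en)}\pi .
\end{equation}

\textbf{Step 4: the poles.} Let $\overline G(y)$ be the mean of $G$ over $[y-\delta/2,y+\delta/2]$, and let $\phi$ be the function of Lemma \ref{lem:phi}. From $G(x)=\log(\varrho/|x|)+\int\log|1-sx|\,d\nu(s)$ we get
\begin{align*}
G(y)-\overline G(y)&=\int\phi\Big(\frac{y-1/s}\delta\Big)d\nu(s)-\phi\Big(\frac y\delta\Big)\qquad(y\in\Y\setminus\{0\}),\\
\log\frac{2e\varrho}\delta-\overline G(0)&=\int\phi\Big(\frac{-1/s}\delta\Big)d\nu(s).
\end{align*}
By Lemma \ref{lem:phi}, $\phi(y/\delta)\ge0$ in the first line, and the $n$ integrals add up to at most $2$.

The $n$ averaging intervals have disjoint interiors. Put $h_0=-\log\tau\ge0$, so that $\arctan e^{-h_0}=\delta/4$. Then \eqref{eq:green} gives
\[
\sum_{y\in\Y}\overline G(y)\le nh_0+\frac{\I(h_0)}\delta\le nh_0+\frac{\I(0)}\pi .
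\]
Consequently,
\begin{equation}\label{eq:poles}
\log\frac{2e\varrho}\delta+\sum_{y\in\Y\setminus\{0\}}G(y)\le nh_0+\frac{\I(0)}\pi+2 .
\end{equation}

\textbf{Step 5: conclusion.} Insert \eqref{eq:zeros} and \eqref{eq:poles} into \eqref{eq:jensen}. The terms $\I(0)/\pi$ cancel. Using $\varrho\le4n$, we find
\[
\frac1L\le2en\,(8en)^{1/\pi}\,\delta\,\tau^{-n}.
\]
Now let $L$ decrease to $\kappa_j/\sin\alpha$. For $n\ge2$ we have $1/\sin\alpha\le3.1n$ and $(8en)^{1/\pi}\le1.7n$. Since $2e\cdot3.1\cdot1.7<29$, the second bound follows.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:instance}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Step 1.} Fix $j$. By the Hahn--Banach theorem, there is a functional $\Lambda$ of norm $1$ on $C[-1,1]$ that vanishes on $V_\Y$ and satisfies $\Lambda\dot e_{y_j}=\kappa_j$. The antilinear isometry $f^\sharp(\omega)=\overline{f(-\omega)}$ fixes every $e_y$ and every $\dot e_y$. Replace $\Lambda f$ by $\frac12\big(\Lambda f+\overline{\Lambda f^\sharp}\big)$. The new functional has norm at most $1$, vanishes on $V_\Y$, takes the value $\kappa_j$ at $\dot e_{y_j}$, and is real on every $\dot e_{y_k}$.

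For $w\in\R^n$, the vector $x$ with entries $x_k=w_k\Lambda\dot e_{y_k}$ is therefore real, and
\[
N(w)\ge\|\A^\top x\|_\infty\ge\sR\,\kappa_j|w_j| .
\]
Choosing $j$ with $|w_j|\ge\|w\|_1/n$ gives $\gamma\ge\sR\min_j\kappa_j/n$.

\textbf{Step 2.} Let $\delta=\min\{d,\pi\}$, $\tau=\tan(\delta/4)$ and $\varepsilon=\sigma/\sR$. Then $\delta/4\le\tau\le\delta/\pi$, and the hypotheses give $C_n\varepsilon\le\tau^n$. By Theorem \ref{thm:kappa},
\[
\delta\kappa_j\ge\tau^n\max\Big\{\frac{2\pi}{2^n},\ \frac1{29n^3}\Big\}.
\]
It follows that
\[
\rho=\frac{(2+\delta)\sigma}\gamma\le\frac\delta2\cdot\frac{\varepsilon}{\tau^n}\min\Big\{\frac{2+\pi}\pi2^nn,\ 58(2+\pi)n^4\Big\}\le\frac\delta2\cdot\frac{C_n\varepsilon}{\tau^n}.
\]
Thus $\rho\le\delta/2$ and $\rho\le2C_n\varepsilon\tau^{1-n}$. Lemma \ref{lem:suff} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:instance}}

Put $r=2\sigma/\gamma$, so that $\eta=r(1+2/d)$. Since $\eta<1$, Lemma \ref{lem:suff} applies with $\delta=d$, and $\Y$ is resolved. For a solution $\Z\ne\Y$ with $P_\Z=P_w$, \eqref{eq:wbound} gives $1/\|w\|_1>1/r-1$. By Lemma \ref{lem:roots}, its total error $E$ satisfies
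\[
\frac1E\ge\frac1r-1-\frac2d=\frac{1-\eta}r .
\]

Conversely, choose $w$ with $N(w)=\gamma\|w\|_1$ and $\|w\|_1=r/(1+\eta)$. Then $1/\|w\|_1=1/r+1+2/d$. By Lemma \ref{lem:roots}, the roots of $P_w$ form a real set $\Z$ of $n$ points whose total error satisfies
\[
\frac1r+1\le\frac1E\le\frac1r+1+\frac4d\le\frac{1+2\eta}r .
\]
In particular, $e^E\le e^{r/(1+r)}\le1+r<1+\eta$. Theorem \ref{thm:lin} gives $\M(\Z)\le\gamma\|w\|_1e^E<2\sigma$. So $\Z$ is feasible for some noise, and it is then a solution because $\Y$ is resolved. \qed

\section{Proof of Theorem \ref{thm:few}}\label{sec:few}

Note that $1\le m\le n-2$ and $Tm\le n-2<T(m+1)$. Constants $c_1,c_2,\dots$ are positive and depend only on $\A$.

\subsection{Proof of part (a)}

\textbf{Step 1: the exceptional set.} For $x\in\R^n$ and distinct real $u_1,\dots,u_n$, let
\[
L(x,u)=\big\{(x_jp(u_j))_{j=1}^n:\ p\text{ a real polynomial},\ \deg p\le m\big\}.
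\]
Let $\mathcal K$ be the set of these spaces that have dimension $m+1$. Scaling $x$ and changing $u$ affinely do not alter $L(x,u)$, so we may normalize $\|x\|_2=1$, $u_1=0$, $u_2=1$. The dimension of a semialgebraic set does not increase under semialgebraic maps or under closure \cite[Section 2.8]{BCR}. Hence $\overline{\mathcal K}$ is a compact semialgebraic subset of the Grassmannian, of dimension at most $2n-3$.

For a fixed $L\in\overline{\mathcal K}$, the matrices with $\A^\top L=\{0\}$ form a real subspace of $\C^{n\times T}$ of codimension $2T(m+1)\ge2n-2$. The pairs $(L,\A)$ with $\A^\top L=\{0\}$ thus form a semialgebraic set of dimension less than $2nT$. Its projection to $\C^{n\times T}$ has measure zero.

Fix $\A$ outside this projection and without zero rows. By compactness, every $L\in\mathcal K$ contains a vector $v$ with
\begin{equation}\label{eq:generic}
\|v\|_\infty=1,\qquad\|\A^\top v\|_\infty\ge c_1 .
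\end{equation}

\textbf{Step 2: a polynomial multiplier.} Let $x\in\R^n\setminus\{0\}$, and suppose that $|u_j-u_k|\ge\Delta$ for $j\ne k$, where $0<\Delta\le1$. We claim that some monic $p$ of degree at most $m$, with all its roots among the $u_j$, satisfies
\begin{equation}\label{eq:mult}
\big\|\A^\top(x_jp(u_j))_j\big\|_\infty\ge c_2\Delta^m\|x\|_\infty .
\end{equation}
We select the roots greedily, as in Leja's ordering. Let $v^0=x$. Given $v^l$, let $j_l$ index an entry of largest modulus, and put $v^{l+1}_j=(u_j-u_{j_l})v^l_j$.

Let $\theta=a_{\min}/(2\|\A\|_1)$. If all entries of $v^l$ other than entry $j_l$ have modulus at most $\theta\|v^l\|_\infty$, then $\|\A^\top v^l\|_\infty\ge\frac12a_{\min}\|v^l\|_\infty$. Otherwise $\|v^{l+1}\|_\infty\ge\theta\Delta\|v^l\|_\infty$. If the first alternative occurs for some $l<m$, its first occurrence proves \eqref{eq:mult}.

In the remaining case, $\|v^l\|_\infty\ge(\theta\Delta)^m\|x\|_\infty$ for $0\le l\le m$. The vector $\widetilde v^{\,l}=v^l/\|v^l\|_\infty$ vanishes at $j_0,\dots,j_{l-1}$ and has modulus $1$ at $j_l$. So these $m+1$ vectors form a basis of $L(x,u)$. Expand the vector in \eqref{eq:generic} as $\sum_l\beta_l\widetilde v^{\,l}$. Its entry $j_l$ gives $|\beta_l|\le1+\sum_{k<l}|\beta_k|$, and hence $|\beta_l|\le2^l$. Thus $\|\A^\top\widetilde v^{\,l}\|_\infty\ge2^{-m-1}c_1$ for some $l$, which proves \eqref{eq:mult}.

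\textbf{Step 3: a band-limited coordinate.} Let $\delta=\min\{d,1\}$ and $b=1/(n+m)$. We choose a frequency by a measure argument, as in \cite{BDGY}. We claim that there are $h\in[b/2,b]$ and $\varphi\in[0,\pi]$ with
\[
\Big|\sin\frac{h(y_j-y_k)}2\Big|\ge c_3\delta\quad(j\ne k),\qquad\Big|\cos\Big(\frac{h(y_j+y_k)}2+\varphi\Big)\Big|\ge c_3\quad(\text{all }j,k).
\]
If $|y_j-y_k|\le\pi/b$, the sine has modulus at least $b\delta/(2\pi)$ for every $h$. Otherwise its argument sweeps an interval of length at least $\pi/4$. The proportion of $h$ for which its modulus is below $\varepsilon$ is then $O(\varepsilon)$, with an absolute constant. Taking $\varepsilon$ to be a small multiple of $n^{-2}$ leaves an admissible $h$. The same argument then gives $\varphi$.

Put $u(y)=\sin(hy+\varphi)$ and $u_j=u(y_j)$. Then $|u_j-u_k|\ge c_4\delta$ for $j\ne k$, and $|u'(y_j)|\ge c_4$, with $c_4\le1$.

\textbf{Step 4: conclusion.} Given $w\in\R^n\setminus\{0\}$, let $x_j=w_ju'(y_j)\prod_{k\ne j}(u_j-u_k)$. Then $\|x\|_\infty\ge c_5\delta^{n-1}\|w\|_1$. Take $p$ from Step 2 with $\Delta=c_4\delta$, and set
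\[
F(y)=p(u(y))\prod_{k=1}^n\big(u(y)-u_k\big).
\]
The frequencies of $F$ lie in $[-1,1]$, and the moduli of its coefficients add up to at most $2^{n+m}$. It vanishes on $\Y$, and $w_jF'(y_j)=x_jp(u_j)$. By \eqref{eq:test} and \eqref{eq:mult},
\[
2^{n+m}N(w)\ge c_2(c_4\delta)^m\|x\|_\infty,\qquad\text{and so}\qquad\gamma\ge c_6\delta^{n+m-1}.
\]
Lemma \ref{lem:suff} now gives part (a) with $C=6/c_6$. \qed

\subsection{Proof of part (b)}

We consider matrices of the form
\begin{equation}\label{eq:curve}
a_{j,t}=\lambda_jq_t(u_j),
\end{equation}
where the $u_j$ are distinct reals, the $\lambda_j$ are nonzero reals, and the $q_t$ are complex polynomials of degree at most $n-m-1$. Write $P(u)=\prod_j(u-u_j)$.

\textbf{Step 1: these matrices contain an open set.} This is a case of interpolation by rational curves, for which see \cite{ALY}. We give a direct proof.

The real and imaginary parts of the $q_t$ are $2T$ real polynomials $r_1,\dots,r_{2T}$. It suffices to show that $(u,\lambda,r)\mapsto(\lambda_jr_l(u_j))_{j,l}$ is a submersion at one point. Take $u_j=j$, $\lambda_j=1$ and $r_l(u)=u^{k_l}$, where
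\[
\{k_l\}=\{sm,\ sm+1:0\le s<T\}\ \text{ if }m\ge2,\qquad\{k_l\}=\{0,\dots,2T-1\}\ \text{ if }m=1 .
\]
These exponents are distinct and at most $n-m-1$.

Let $(c_{j,l})$ be orthogonal to the range of the differential. Varying $r_l$ shows that $\sum_jc_{j,l}r(u_j)=0$ whenever $\deg r\le n-m-1$. The vectors with this property form a space of dimension $m$. By Lagrange interpolation, it consists of the vectors $(p(u_j)/P'(u_j))_j$ with $\deg p\le m-1$. So $c_{j,l}=p_l(u_j)/P'(u_j)$ with $\deg p_l\le m-1$.

Varying $\lambda_j$ and $u_j$ shows that the two polynomials
\[
\sum_lp_l(u)u^{k_l},\qquad\sum_lk_l\,p_l(u)u^{k_l}
\]
vanish at every $u_j$. Their degrees are at most $n-2$, so they are zero. A given power of $u$ occurs in at most two of the products $p_l(u)u^{k_l}$, and these have different $k_l$. The two identities then force its coefficients to vanish. Hence all $p_l$ are zero, and the differential is onto.

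\textbf{Step 2: an unresolved configuration.} Let $\A$ be as in \eqref{eq:curve}. For small $\varepsilon>0$ put $y_j=\varepsilon u_j$ and $v_j=1/(\lambda_jP'(u_j)^2)$. Integrating over a fixed circle around the $u_j$, the residue theorem gives
\[
\frac1{2\pi i}\oint\frac{q_t(u)e^{i\varepsilon\omega u}}{P(u)^2}\,du\equiv\varepsilon\sum_ja_{j,t}v_j\dot e_{y_j}(\omega)\pmod{V_\Y}.
\]
Since $q_t/P^2=O(|u|^{-n-m-1})$ at infinity, the Taylor terms of $e^{i\varepsilon\omega u}$ of degree below $n+m$ contribute nothing. So the integral is $O(\varepsilon^{n+m})$, uniformly for $|\omega|\le1$.

As $d$ is a fixed multiple of $\varepsilon$, we get $d\,N(v)=O(\varepsilon^{n+m})$. By Lemma \ref{lem:nec}, $\Y$ is not resolved when $\sigma$ is small and $\varepsilon$ is a sufficiently small multiple of $\sigma^{1/(n+m)}$. \qed

\appendix

\section{Proof of Theorem \ref{thm:lower}}

Let $0<\tau<1$ and $\delta=4\arctan\tau$. We place the sources at $y_k=k\delta$, $0\le k\le n-1$, so that $d=\delta$. We are free to choose which row of $\A$ is assigned to the central index $k_0=\lfloor n/2\rfloor$. In the variable $\zeta=e^{i\delta\omega}$, the space $V_\Y$ consists of the polynomials of degree less than $n$, and $\delta\dot e_{y_k}=\zeta^k\log\zeta$.

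\textbf{Step 1.} Let $\mathsf T_n$ be the Chebyshev polynomial, and put
\[
\Pi(\zeta)=\zeta^{n/2}\,\mathsf T_n\Big(\frac{\zeta^{1/2}-\zeta^{-1/2}}{2i\sin(\delta/2)}\Big).
\]
By the parity of $\mathsf T_n$, this is a polynomial of degree $n$ in $\zeta$. It satisfies $|\Pi(e^{i\delta\omega})|\le1$ for $|\omega|\le1$.

For $c,x\ge1$ we have $\mathsf T_n(cx)\ge c^n\mathsf T_n(x)$, as one sees by factoring $\mathsf T_n$. Also $\mathsf T_n(1/\sin(\delta/2))=\frac12(\tau^{-n}+\tau^n)$. So for $s>0$,
\[
i^{-n}\Pi(-s)=s^{n/2}\,\mathsf T_n\Big(\frac{1+s}{2\sqrt s\,\sin(\delta/2)}\Big)\ge\frac12\Big(\frac{1+s}{2\tau}\Big)^n .
\]
The beta integral now gives
\begin{equation}\label{eq:Ik}
I_k:=\int_0^\infty\frac{s^k\,ds}{|\Pi(-s)|(1+s)}\le\frac{2^{n+1}\tau^n}{n\binom{n-1}k},\qquad\text{and in particular}\quad I_{k_0}\le4\tau^n .
\end{equation}

\textbf{Step 2.} Using $\log\zeta=\int_0^\infty\big(\frac1{1+s}-\frac1{\zeta+s}\big)ds$, we have
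\[
\zeta^k\log\zeta+\Pi(\zeta)\int_0^\infty\frac{(-s)^k\,ds}{\Pi(-s)(\zeta+s)}
=\int_0^\infty\Big(\frac{\zeta^k}{1+s}+\frac{(-s)^k\Pi(\zeta)/\Pi(-s)-\zeta^k}{\zeta+s}\Big)ds .
\]
For each $s$, the integrand on the right is a polynomial in $\zeta$ of degree less than $n$. So the right side belongs to $V_\Y$.

Given $x\in\R^n$, put $v_k=(-1)^kx_k/I_k$. It follows that
\begin{equation}\label{eq:Nv}
\delta N(v)\le\max_t\max_{|\omega|\le1}\Big|\sum_ka_{k,t}x_k\beta_k(\zeta)\Big|,\qquad\beta_k(\zeta)=\frac1{I_k}\int_0^\infty\frac{s^k\,ds}{|\Pi(-s)|(\zeta+s)} .
\end{equation}
Each $\beta_k$ is an average over $s$ of $(1+s)/(\zeta+s)$. Since $|\zeta+s|\ge(1+s)\cos(\delta/2)$ and $|1-\zeta|\le2\sin(\delta/2)$,
\begin{equation}\label{eq:beta}
|\beta_k|\le\frac1{\cos(\delta/2)}\le\frac1{1-\tau},\qquad|\beta_k-1|\le2\tan\frac\delta2=\frac{4\tau}{1-\tau^2}.
\end{equation}

\textbf{Step 3: part (a).} Take $\tau^n=\sigma/(3na_{\min})$. Then $\tau^n\le1/6<(1-1/n)^n$, so $1/(1-\tau)\le n$. Assign a row attaining $a_{\min}$ to the index $k_0$, and let $x$ be the corresponding coordinate vector. By \eqref{eq:Ik}--\eqref{eq:beta}, $\delta N(x)\le4n\tau^na_{\min}$.

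Let $\Z$ be obtained from $\Y$ by moving $y_{k_0}$ to $y_{k_0}+\delta/2$. Then $P_\Z=P_w$ with $w=-\frac\delta2x$, and Theorem \ref{thm:lin} gives
\[
\M(\Z)\le\Big(1+\frac\pi2\Big)2n\tau^na_{\min}<2\sigma .
\]
So $\Z$ is feasible for some noise, and $\Y$ is not resolved.

\textbf{Step 4: part (b).} Take $\tau^n=\sigma/(28n\sR)$. The hypothesis gives $\tau\le\sR/(n\|\A\|_1)\le1/n$. Let $x$ attain the minimum defining $\sR$, and assign the rows so that $|x_{k_0}|=1$. By \eqref{eq:Ik}--\eqref{eq:beta},
\[
\|v\|_\infty\ge\frac1{4\tau^n},\qquad\delta N(v)\le\sR+\frac{16}3\tau\|\A\|_1\le\frac{11}3\sR .
\]
Moreover, $(1+\delta/2)^n\le e^{2n\tau}\le e^2$. Hence
\[
\frac{n\delta}2\Big(1+\frac\delta2\Big)^n\frac{N(v)}{\|v\|_\infty}\le\frac{22e^2}3\,n\tau^n\sR<56\,n\tau^n\sR=2\sigma .
\]
By Lemma \ref{lem:nec}, $\Y$ is not resolved. \qed

\section{An elementary estimate}

\begin{lem}\label{lem:phi}
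Let $\phi(v)=\log|v|-\int_{-1/2}^{1/2}\log|v+s|\,ds$ for real $v$, with $\phi(0)=-\infty$. Then $\phi(v)\ge0$ for $|v|\ge1/2$. If the points of a finite set $X\subset\R$ are at mutual distance at least $1$, then $\sum_{v\in X}\phi(v)\le2$.
\end{lem}

\begin{proof}
The integral is smallest at $v=0$, where it equals $-1-\log2$. So $\phi\le1$ on $(-1/2,1/2)$, and this interval contains at most one point of $X$. For $|v|\ge1/2$, expanding the logarithm gives
\[
0\le\phi(v)=\sum_{k\ge1}\frac{(2v)^{-2k}}{2k(2k+1)}\le\frac{1-\log2}{(2v)^2}.
\]
The sum over $X$ is therefore at most $1+2(1-\log2)\sum_{k\ge0}(2k+1)^{-2}<2$.
\end{proof}

\end{document}
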